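# Can Loops Replace Revisits? A Sharp Separation Between Interleaved and Grouped Looped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped network can repeat each of its modules in place or cycle through all of them. The two orders have the same minimax rate on Lipschitz functions, where extra calls can always make up for missing parameters. We show that they are nevertheless far apart in expressive power. Consider networks that cycle through $J$ bounded-size ReLU modules for $T$ calls, with $T$ polynomial in $J$. A network that repeats modules in place needs $\Theta(T)$ stored modules to reproduce them, *however many calls it makes and however its weights are chosen*. This is the cost of abandoning weight sharing altogether. Below a constant multiple of $T$, its worst-case uniform error equals that of the zero function. For a typical fixed target with bounded weights, it needs order $\log(1/\varepsilon)$ calls to reach error $\varepsilon$, while the cyclic network is exact.

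We then treat arbitrary call sequences. The cost of regrouping a sequence is governed by its *phase curve*, the quantity that measures cache reloads in paging. The separation already appears with two modules, and input-dependent routing reduces it by only a logarithmic factor. The proofs extend Hilbert's Taylor-coefficient argument on superpositions to approximation with discontinuously chosen weights.

## 1 Introduction

Recurrent-depth models apply a few stored blocks many times (Dehghani et al., 2019; Geiping et al., 2025). Once there are two blocks, the designer must choose between a grouped order such as $AAABBB$ and an interleaved order such as $ABABAB$. Both use the same weights and the same number of operations. Grouping moves less data, because a block can remain in fast memory while it is repeated (Liu et al., 2024).

Approximation theory has not distinguished these orders. Anonymous (2026) proves that $J$ bounded-size ReLU modules and $T$ calls approximate Lipschitz functions on $[0,1]^d$ with optimal error $(JT)^{-1/d}$. In that theory, order matters through the time of each module's first visit, and balanced grouping and cycling are both optimal. This leaves two questions: *does returning to an earlier module add expressive power, and if so, can more calls or more parameters substitute for it?*

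We work in the same model and ask when one call sequence can reproduce the functions computed by another. We call the first network the teacher and its proposed replacement the student. The student may use larger modules, unrelated weights of unlimited magnitude and precision, and any number of calls.

▷ **Loops cannot replace revisits.** To reproduce cyclic teachers with $J$ modules and $T\le J^{O(1)}$ calls, a student must change modules $\Omega(T)$ times. A grouped student must therefore store $\Omega(T)$ modules. Interleaving thus saves a factor of order $T/J$ in storage, the largest saving possible. With fewer modules, the student stays at chance level on a small-margin classification task that the teacher solves exactly. This remains true when the student has a far larger VC dimension and far more linear regions than the teacher.

▷ **The phase curve governs the cost of regrouping.** Cut a call sequence into as few intervals as possible, each using at most $M$ modules. For every teacher sequence, these interval counts determine the number of grouped stages needed, up to an arbitrarily small loss in the exponent. They also give a necessary condition for any sequence to reproduce any other.

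## 2 Background and Related Work

### 2.1 Call order in shared architectures

Grouped and cyclic sharing have been compared experimentally by Takase & Kiyono (2023), Csordás et al. (2024) and Liu et al. (2024). A recent study reports that looping a whole block generalizes better than repeating each layer in place, at equal weights and compute (arXiv:2612.13385). These comparisons motivate our question, although trained language models lie outside our theorems.

### 2.2 Theoretical perspectives on replacing one architecture by another

Several results suggest that enough depth compensates for other restrictions. Deep narrow networks approximate wide ones with polynomial overhead (Vardi et al., 2022). One repeated module approximates every continuous function (Zhang et al., 2023), using the digit extraction of Yarotsky (2018). Recent work studies fixed recurrences at all times (arXiv:2612.30035), statistical risk (arXiv:2612.36453) and frozen attention caches (arXiv:2612.12433). We know of no earlier separation between grouped and interleaved sharing. Table 1 gives the closest comparisons.

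**Table 1:** Guarantees for bounded-size ReLU modules.

| Work | Targets | Grouped calls | Interleaved calls |
|---|---|---|---|
| Zhang et al. (2023) | Lipschitz | error $O(T^{-1/d})$ with one module | not considered |
| Anonymous (2026) | Lipschitz | error $\asymp(JT)^{-1/d}$ | error $\asymp(JT)^{-1/d}$ |
| This work | cyclic networks, $T\le J^{O(1)}$ | $\Theta(T)$ modules, at any number of calls | $\Theta(J)$ modules |

The usual lower bounds count sign patterns (Bartlett et al., 2019) or linear regions (Telgarsky, 2016). Both counts grow without bound with the number of calls, so neither can prove our result. Parameter-dimension arguments (Sontag, 1997) do survive unlimited depth, and they underlie our elementary bound of $\Omega(J)$ modules. They cannot give more than the teacher's parameter count.

Our starting point is Hilbert's observation that superpositions of analytic functions of few variables have too few Taylor coefficients (Hilbert, 1902; Vitushkin, 2004). Related ideas give hard polynomials (Strassen, 1974; Heintz & Schnorr, 1980) and lower bounds for smooth communication (Abelson, 1980). Two further steps are needed here:

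- A normal form for chains of linear maps (Gabriel, 1972) removes a logarithmic loss from the count.
- A derivative estimate in the spirit of Yomdin (1987) and Pila & Wilkie (2006) handles approximation and arbitrary weight selection.

Our teacher is a bounded-register arithmetic program, as in Ben-Or & Cleve (1992). Phase partitions come from the analysis of memory traffic and paging (Hong & Kung, 1981; Sleator & Tarjan, 1985).

## 3 Looped Networks with Prescribed Calls

**Modules, calls and runs.** For a call sequence $\tau=(\tau_1,\dots,\tau_{T'})$ visiting $J'$ modules, a network has the form

$$\Phi=R_{\rm out}\circ G_{\tau_{T'}}\circ\cdots\circ G_{\tau_1}\circ A_{\rm in}.$$

Each component is a feedforward graph of affine and ReLU units, with $\rho(t)=\max\{t,0\}$. A *run* is a maximal interval of calls to one module, and $S(\tau)$ is the number of runs. A sequence is *grouped*, or multi-stage, if each module has one run, so that $S(\tau)=J'$. The *cyclic* sequence $\sigma_{J,T}$ consists of the first $T$ terms of $1,\dots,J,1,\dots,J,\dots$.

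**Module size.** The size of a component is its number of weights and biases, counting a bias for every unit. Students have state dimension at most $m$ and components of size at most $q$. These bounds are arbitrary but fixed. Write $\mathcal N(\tau)$ for all such networks, with unrestricted real weights.

**Worst-case replacement error.** Let $q_0$ be a sufficiently large absolute constant. The teacher class $\mathcal F(\sigma)$ consists of the functions $[0,1]^2\to[-1,1]$ computed under $\sigma$ with state dimension four and size at most $q_0$. Define

$$\mathcal E(\tau\mid\sigma)=\sup_{f\in\mathcal F(\sigma)}\ \inf_{\Phi\in\mathcal N(\tau)}\|f-\Phi\|_\infty. \tag{1}$$

The student's graphs and weights may all depend on $f$. The zero function shows that $\mathcal E\le1$.

## 4 The Cost of Regrouping an Interleaved Network

**Theorem 1 (Revisits cannot be replaced).** *Fix $m\ge4$, $q\ge q_0$ and an integer $\kappa\ge2$. There is $c>0$ such that, for all $2J\le T\le J^\kappa$ and every call sequence $\tau$ of any length,*

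$$S(\tau)\le cT\quad\text{or}\quad J'\le cJ\qquad\Longrightarrow\qquad \mathcal E(\tau\mid\sigma_{J,T})=1. \tag{2}$$

*Both thresholds are optimal up to the constant. The error is zero for $\tau=\sigma_{J,T}$ and for the grouped sequence $(1,2,\dots,T)$.*

**No tradeoff between the resources.** For Lipschitz functions, the sufficient budgets lie above a hyperbola in storage and calls. Here they form, up to constants, the quadrant $J'\ge J$, $S\ge T$. Additional calls lower neither threshold, and additional parameters do not lower the required number of runs.

**Same counts, different orders.** Take $T=J^2$. The cyclic sequence and the balanced grouped sequence both call every module $J$ times, and both have Lipschitz error of order $J^{-3/d}$. Yet a grouped network needs order $J^2$ modules to reproduce the cyclic one. In the other direction, $J$ slightly larger modules, cycled $T$ times, reproduce every $T$-call sequence on $J$ modules (Lemma 8).

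The supremum in (1) includes teachers with very steep outputs. The next theorem concerns a single teacher with bounded weights and quantifies what additional calls achieve.

**Theorem 2 (A fixed target).** *Under the hypotheses of Theorem 1, there are constants $c,C>0$, a finite set $X\subset[0,1]$, and a cyclic network $g_\theta:[0,1]\to[1/4,3/4]$ with the following properties. It has one free weight $\theta_j\in[0,1]$ per module, and all its weights have magnitude at most $20$.*

*For all $\theta$ outside a set of volume $2^{-T}$, statements (a) and (b) hold for every student $\Phi$ with at most $cT$ runs and any number $T'$ of calls. Put $\gamma_0=2^{-CT(T+T')}$.*

*(a) We have $|g_\theta-\Phi|\ge\gamma_0$ on all but a $2^{-cT}$ fraction of $X$.*

*(b) Let $0<\gamma\le\gamma_0$, and draw $x\in X$ and $s\in\{-1,1\}$ uniformly. On input $(x,y)=(x,g_\theta(x)+s\gamma)$, thresholding $\Phi$ at zero recovers $s$ with probability at most $\frac12+2^{-cT}$. The cyclic network $y-g_\theta(x)$ always recovers it.*

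*(c) Conversely, for every $\theta$ and $0<\varepsilon<1$, one module of absolute constant size approximates $g_\theta$ uniformly within $\varepsilon$ in $O(T(T+\log(1/\varepsilon)))$ calls.*

Thus, for fixed $J,T$ and sufficiently large $m,q$, a student below the run threshold needs $\Theta(\log(1/\varepsilon))$ calls. Part (c) also shows that the exponentially small scale in (a) and (b) is unavoidable.

### 4.1 Proof scheme

The complete proofs are in Appendices B and C.

**(i) The input selects a polynomial in the weights.** The digits of $x$ tell each teacher call whether to multiply by its weight or add to an accumulator. For a constant degree $k$, this realizes $2^D$ polynomials in $\theta$, with $D\asymp T$ freely chosen binary coefficients.

**(ii) A run contributes few Taylor coefficients.** Suppose the student's weights vary smoothly with $\theta$. On a fixed activation pattern, an entire run is a smooth function of the incoming state and one module's weights. Its Taylor polynomial of order $k$ has a bounded number of coefficients, whatever the length of the run. We deduce that $S\le cT$ runs can match at most $2^{D/4}$ of the teacher's polynomials.

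**(iii) Accurate approximation forces a smooth choice of weights.** The student's weights need not vary smoothly. However, if they give very small error on a set of $\theta$ of sufficient volume, some branch of a regularized least-squares problem does so too. Bézout's inequality then gives a point at which the derivatives of the error are also small. Step (ii) applies there.

## 5 How Revisits Affect Arbitrary Call Sequences

Let $\phi_M(\sigma)$ be the least number of consecutive intervals into which $\sigma$ can be cut so that each uses at most $M$ distinct modules. We call these intervals *phases* and $M\mapsto\phi_M(\sigma)$ the *phase curve*. It counts how often a memory holding $M$ modules must be refilled.

In particular, $\phi_1=S$. A grouped sequence has $\phi_M=\lceil J/M\rceil$, while a cyclic sequence has $\phi_M=\lceil T/M\rceil$ for $M<J$.

**Theorem 3 (Comparison of call sequences).** *Fix $m,q,M$, a number $0<\delta<1$, and an integer $P\ge1+(Mq+2m+3)/\delta$. There is $c>0$ such that, for all call sequences $\sigma$ and $\tau$,*

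$$\phi_M(\tau)\le c\,\phi_P(\sigma)^{1-\delta}\qquad\Longrightarrow\qquad\mathcal E(\tau\mid\sigma)=1. \tag{3}$$

*Conversely, for every $P$, grouped networks with $\phi_P(\sigma)$ stages, state dimension five and size $O(P)$ reproduce $\mathcal F(\sigma)$ exactly.*

**When can a sequence be regrouped?** For a family of sequences of growing length $T$, the theorem identifies two quantities:

- the infimum of $a$ for which $O(T^a)$ grouped modules of some fixed size suffice;
- the infimum of $a$ for which $\phi_P(\sigma)=O(T^a)$ for some fixed $P$.

For cyclic teachers, it gives a cost of $T^{1-o(1)}$ stages whenever $J\to\infty$, with no upper bound on $T$.

The separation also holds for a few large modules.

**Corollary 4 (Two modules suffice).** *Fix $J,w\ge2$, and take the teacher size to be $q_0=w^2+Cw$ for a suitable absolute constant $C$. For some $c=c(J,w,m,q)>0$,*

$$S(\tau)\le c\,T^{\,1-(q+2m+2)/(Jw^2-1)}\qquad\Longrightarrow\qquad\mathcal E(\tau\mid\sigma_{J,T})=1.$$

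*One stage suffices if $m\ge5$ and $q\ge J(q_0+C)$.*

For $J=2$, $q=q_0$ and $m=O(w)$, the exponent tends to $1/2$ as $w$ grows. Hence, as $T\to\infty$, the sequence $ABAB\cdots$ requires nearly $\sqrt T$ grouped modules of the same size, although one module of about twice that size is enough.

### 5.1 Proof scheme

**Upper bound.** Place the modules of each phase side by side, and select among them using a stored digit string.

**Lower bound.** Use teacher phases in place of cycles and student phases in place of runs. At degree $k$, the teacher can reach about $k^{P-1}$ monomials, whereas a student phase has about $k^{Mq+2m}$ Taylor coefficients. Letting $k$ grow gives (3). The details are in Appendix D.

## 6 Extensions to Routing and Stable Conversions

**Input-dependent routing.** Suppose an arbitrary rule chooses a separate call sequence for each input. Exact representation of almost every $g_\theta$ still requires $\Omega(T/\log(J'+1))$ runs on some input. On the inputs used in the proof, this is tight for $J^2\le J'\le2^T$ (Proposition 13).

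**Stable conversions and other activations.** Suppose the student's weights and outputs depend smoothly on $\theta$, with the output derivatives of order $k+1$ bounded by $\Gamma$. Then the error in Theorem 2 improves to $(T\Gamma)^{-O(1)}$ in the worst case, independently of the number of calls (Proposition 14). This version permits arbitrary smooth stages, including smooth equilibrium layers. Exponentially small errors are therefore possible only for unstable conversions.

## 7 Discussion

Storage, calls and first-visit times do not determine what a looped network can represent. The number of times it moves between modules is a further resource, and neither recomputation nor a different encoding of the weights can supply it. Grouping saves weight traffic, and our results show that this saving has a cost in expressive power.

**Limitations and future work.** We assume exact arithmetic and fixed module sizes, as does Anonymous (2026). The constants deteriorate with the module size, so the bounds say little about a few cycles through very wide blocks. We do not prove a separation at inverse-polynomial error for bounded-weight teachers and unrestricted students. We also do not determine whether the factor $J$ in calls is needed when a cyclic network reproduces a grouped one. Finally, the theorems concern representation and make no claim about training or language-model loss.

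## A Background Results

Besides Sard's theorem and the change-of-variables formula, we use three published facts.

**Sign patterns** (Warren, 1968; Bartlett et al., 2019, Lemma 17). For $D$ polynomials $p_i$ of degree at most $\Delta\ge1$ in $V\le D$ real variables, the vector $(\mathbf 1[p_i>0])_{i\le D}$ takes at most $2(2eD\Delta/V)^V$ values.

**Bézout's inequality** (Bochnak et al., 1998, Section 11.5). A system of $V$ polynomial equations in $V$ unknowns has at most as many solutions with nonsingular Jacobian as the product of its degrees.

**Interval decomposition** (Gabriel, 1972; Zomorodian & Carlsson, 2005). For any finite chain of linear maps between finite-dimensional spaces, there are bases in which every map sends each basis vector to a basis vector or to zero.

## B Constructions

### B.1 A teacher programmed by its input

The state is $(\xi,v,a)$, initialized to $(3x/4,1,1/4)$. For $i=1,2,3$, let

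$$s_i=\rho(20\xi-4i+1)-\rho(20\xi-4i),$$

and put $e_1=s_1-s_2$, $e_2=s_2-s_3$ and $e_3=s_3$. Module $j$ performs the update

$$\begin{aligned}
\xi^+&=5\xi-s_1-s_2-s_3,\\
v^+&=\rho(v-e_1-e_2)+\rho(\theta_j+e_1-1)+\rho(\theta_jv+e_2-1),\\
a^+&=a+\rho(\theta_jv+e_3-1)/(2T).
\end{aligned}\tag{4}$$

Let $g_\theta(x)$ be the final value of $a$.

Checking the breakpoints shows that $\xi$ stays in $[0,3/4]$. The $e_i$ are nonnegative and sum to at most one. The three terms of $v^+$ are at most $1-e_1-e_2$, $e_1$ and $e_2$, respectively. Hence $v\in[0,1]$ and $a\in[1/4,3/4]$ throughout.

Call $x$ a *program input* if $3x/4=\sum_{t=1}^Td_t5^{-t}$ with $d_t\in\{0,1,2,3\}$. At call $t$ we then have $5\xi\in[d_t,d_t+3/4]$, so $s_i=\mathbf 1[d_t\ge i]$. The call removes that digit and executes the following instruction.

| Digit | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Effect | none | $v\leftarrow\theta_j$ | $v\leftarrow\theta_jv$ | $a\leftarrow a+\theta_jv/(2T)$ |

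Carrying a second input $y$ unchanged gives, for $0<\gamma\le1/4$,

$$f_{\theta,\gamma}(x,y)=\operatorname{clip}_{[-1,1]}\big((y-g_\theta(x))/\gamma\big)\in\mathcal F(\sigma). \tag{5}$$

**Definition 5.** Let $\mathcal A$ be a set of $D$ multi-indices of order $k$. A teacher *realizes* $\mathcal A$ if, for every $b\in\{0,1\}^{\mathcal A}$, there is an input $x_b$ such that, for all $\theta$ in the unit cube,

$$g_\theta(x_b)=\frac14+\frac{p_b(\theta)}{2T},\qquad p_b(\theta)=\sum_{\mu\in\mathcal A}b_\mu\theta^\mu.$$

**Lemma 6 (Revisits supply monomials).** *Suppose $\sigma$ has $r$ disjoint intervals, each visiting at least $P$ modules. If $2\le k\le r$ and $\binom{P+k-2}{k-1}\ge r$, then (4) realizes a set of $D$ monomials of degree $k$, with $rP/(2k^2)\le D\le T$.*

*Proof.* Arrange the intervals, in order, into $\lfloor r/k\rfloor$ blocks of $k$. Within a block, instructions 1 and 2 can set $v$ to any product of one weight from each of the first $k-1$ intervals.

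There are at least $\binom{P+k-2}{k-1}$ distinct such products. To see this, substitute for the $\theta_j$ linear forms in $P$ variables, any $P$ of which are independent. The products then span all forms of degree $k-1$ in those variables. We can therefore choose a different product $\pi_i$ for each block $i$.

In the last interval of block $i$, instruction 3 can independently add or omit $\pi_i\theta_j$ for $P$ values of $j$. A given monomial arises from at most $k$ pairs $(i,j)$, because $\theta_j$ must divide it and then determines $\pi_i$. Keeping one pair for each monomial leaves at least $\lfloor r/k\rfloor P/k\ge rP/(2k^2)$ monomials. Each uses a different call, so $D\le T$. ∎

### B.2 Reading weights digit by digit

We use two standard gadgets; compare Zhang et al. (2023).

- **Digit reader.** A number with base-$(B+1)$ digits in $\{0,\dots,B-1\}$ is at most $1-1/B$. As in (4), $O(B)$ weights therefore suffice to produce the indicators of its leading digit and remove that digit.
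- **Gate.** For $e\in\{0,1\}$ and $|z|\le K$,

$$ez=\rho(z+K(e-1))-\rho(-z+K(e-1)). \tag{6}$$

**Lemma 7 (One repeated module).** *Theorem 2(c) holds.*

*Proof.* Suppose every $\theta_j$ changes by at most $\eta$. By (4), $|\Delta v^+|\le2|\Delta v|+2\eta$, so $g_\theta$ changes uniformly by at most $2^{T+1}\eta$. It thus suffices to approximate each weight by an $\ell$-bit binary fraction, with $\ell=T+1+\lceil\log_2(1/\varepsilon)\rceil$.

Store a tape in a bias of the input map. For each teacher call, it contains the $\ell$ bits of the required weight, least significant first, followed by the marker 2. Add two registers $h,h'$, initially zero. On a bit $\beta$, update

$$h\leftarrow(h+\beta)/2,\qquad h'\leftarrow(h'+\beta v)/2.$$

On a marker, apply (4) with $(h,h')$ in place of $(\theta_j,\theta_jv)$, and reset both registers. All registers lie in $[0,1]$, so (6) implements these choices in one module of constant size. The number of calls is $T(\ell+1)$. ∎

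### B.3 Selecting among modules

**Lemma 8 (Exact simulations).** *Every $f\in\mathcal F(\sigma)$ is computed with state dimension five by:*

*(a) a grouped network with $\phi_P(\sigma)$ stages and size $P(q_0+O(1))$;*

*(b) a cyclic network with $J$ modules, $JT$ calls and size $q_0+O(1)$.*

*Proof.* By compactness, some $K$ bounds the output of every teacher module on every reachable state. Use the fifth coordinate as a tape.

For (a), a stage evaluates all modules of its phase, and the next tape digit selects one output through (6). For (b), module $j$ uses the next tape digit to select either $G_j$ or the identity. In cycle $t$, the tape activates only module $\sigma_t$. ∎

## C The Lower Bound

### C.1 Counting Taylor patterns

Fix a point $\theta^*\in\mathbb R^n$ and $C^k$ maps $u_1,\dots,u_s$ from a neighborhood of $\theta^*$ to $\mathbb R^q$. Call a function $h$ a *chain* if it is the first coordinate of $z_s$, where

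$$z_0=0,\qquad z_i=H_i(z_{i-1},u_i)\in\mathbb R^m$$

for some locally defined $C^k$ maps $H_i$. Given a set $\mathcal A$ of $D$ multi-indices of order $k$, the *pattern* of $h$ is

$$\Big(\mathbf 1\big[\partial^\mu h(\theta^*)/\mu!>1/2\big]\Big)_{\mu\in\mathcal A}.$$

**Lemma 9 (Few chain patterns).** *Let $k\ge2$ and $V=sm\binom{m+q+k}{k}$. If $32kV\le D$, the chains over the fixed maps $u_i$ have at most $2^{D/4}$ patterns.*

*Proof.* Translate so that all $u_i$ and $z_i$ vanish at $\theta^*$. Let $A_i$ be the Jacobian of $H_i$ with respect to its state argument there. By the interval decomposition, linear changes of the state coordinates make every column of every $A_i$ either zero or a standard basis vector. There are at most $(m+1)^{ms}\le2^V$ such tuples of matrices.

Fix one tuple. Up to terms of order greater than $k$,

$$z_i=A_iz_{i-1}+\sum_{a,b}\zeta_{i,a,b}\,z_{i-1}^a u_i^b,\qquad h-h(\theta^*)=\langle\lambda,z_s\rangle.$$

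The sum ranges over multi-indices with $1\le|a|+|b|\le k$ and $(|a|,|b|)\ne(1,0)$. The vectors $\zeta_{i,a,b}$ and $\lambda$ have at most $V$ scalar entries in total.

We claim that, for $1\le j\le k$, each order-$j$ Taylor coefficient of $z_i$ is a polynomial of degree at most $2j-1$ in $\zeta$. Induct on $i$. The term $A_iz_{i-1}$ preserves the bound because $A_i$ is fixed. In any other term, the $|a|$ state factors have total Taylor order at most $j-|b|$. Its degree in $\zeta$ is therefore at most

$$1+2(j-|b|)-|a|\le2j-1,$$

since $|a|+2|b|\ge2$. This proves the claim.

The pattern is consequently the sign vector of $D$ fixed polynomials of degree at most $2k$ in $V$ variables. Summing over the matrix tuples gives at most

$$2^V\cdot2(4ekD/V)^V\le(44kD/V)^V$$

patterns. Put $t=D/V\ge32k$. The base-two logarithm of this bound is

$$\frac{D\log_2(44kt)}{t}\le\frac{D\log_2(1408k^2)}{32k}\le\frac D4.\qquad∎$$

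### C.2 From small errors to small derivatives

Let $\mathcal P$ be a finite family of polynomials on $\mathbb R^n$. Let $\mathcal R$ be a finite family of rational functions on $\mathbb R^N$, each with a specified denominator. For $\varepsilon>0$, define the *match set*

$$\mathcal M(\theta,u)=\{(p,R)\in\mathcal P\times\mathcal R:\ R\text{ is defined at }u,\ |R(u)-p(\theta)|<\varepsilon\}.$$

**Lemma 10 (A smooth witness).** *Let $L,k\ge1$ and $0<\nu\le1$. Suppose $|\mathcal P|$, $|\mathcal R|$, $n$, $N$, $k$ and all degrees are at most $2^L$. There is a set $E\subset[0,1]^n$ with*

$$\operatorname{vol}(E)\le2^{C(N+n+k)L}(\varepsilon/\nu)^{1/k},$$

*where $C$ is absolute, such that the following holds. For every $\theta\in[0,1]^n\setminus E$ and every $u$, there are a point $\theta^*$ and an analytic map $u^*$ near $\theta^*$ for which*

$$|\partial^\mu(R\circ u^*-p)(\theta^*)|<\nu\qquad\text{for all }(p,R)\in\mathcal M(\theta,u),\ |\mu|\le k. \tag{7}$$

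*The denominators of these $R$ do not vanish at $u^*(\theta^*)$.*

*Proof.* The value of $C$ may increase during the proof.

**Step 1. Fix the match set.** For $R=\beta/\alpha$, the pair $(p,R)$ is matched exactly when

$$\varepsilon^2\alpha^2-(\beta-p\alpha)^2>0.$$

These are at most $4^L$ polynomials of degree at most $2^{L+2}$ in $(\theta,u)$. Hence at most $2^{C(N+n)L}$ match sets occur. If there are fewer polynomials than variables, the trivial bound gives the same conclusion.

For a nonempty match set $\mathcal M$, let $\Theta$ be the relatively open set of $\theta\in[0,1]^n$ such that $\mathcal M(\theta,u)\supseteq\mathcal M$ for some $u$. We will prove (7) for $\mathcal M$ whenever

$$\eta:=\operatorname{vol}(\Theta)>2^{C(N+k)L}(\varepsilon/\nu)^{1/k}. \tag{8}$$

The union of the sets $\Theta$ that fail (8) is then the required set $E$.

**Step 2. Choose weights by least squares.** For $i=(p,R)\in\mathcal M$, write $e_i(\theta,u)=R(u)-p(\theta)$. Let $\alpha$ now denote the product of their denominators. On $\Omega=\{u:\alpha(u)\ne0\}$, define

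$$F(\theta,u)=\sum_{i\in\mathcal M}e_i(\theta,u)^2+\delta\big(\alpha(u)^{-2}+\|u-\lambda\|^2\big).$$

Every $\theta\in\Theta$ has some $u\in\Omega$ with $\sum_ie_i^2<4^L\varepsilon^2$. By monotone convergence, we can fix $\delta>0$ so that

$$\inf_{u\in\Omega}\Big[\sum_ie_i^2+\delta\big(\alpha^{-2}+(\|u\|+1)^2\big)\Big]<4^L\varepsilon^2$$

on a set $\Theta'\subset[0,1]^n$ of volume at least $\eta/2$. The sublevel sets of $F(\theta,\cdot)$ are compact in $\Omega$. Thus, for $\theta\in\Theta'$ and $\|\lambda\|\le1$, a minimizer exists, and it satisfies $|e_i|\le a_0:=2^L\varepsilon$ for all $i$.

The critical points of $F(\theta,\cdot)$ solve $\psi_\theta(u)=\lambda$, where

$$\psi_\theta(u)=u+\frac1{2\delta}\nabla_u\Big(\sum_ie_i^2+\delta\alpha^{-2}\Big),\qquad \nabla_u^2F=2\delta\,\nabla_u\psi_\theta.$$

By Sard's theorem and Fubini's theorem, some $\lambda$ in the unit ball is a regular value of $\psi_\theta$ for almost every $\theta$. Fix it, and put

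$$Z=\{(\theta,u)\in\mathbb R^n\times\Omega:\ \nabla_uF=0,\ \det\nabla_u^2F\ne0\}.$$

By the implicit function theorem, $Z$ is locally the graph of an analytic function of $\theta$. Give it the measure

$$\omega(B)=\int_{[0,1]^n}\#\{u:(\theta,u)\in B\}\,d\theta.$$

The set $Z_0\subset Z$ on which all $|e_i|\le a_0$ has $\omega(Z_0)\ge\eta/2$.

**Step 3. Bound derivatives on average.** Differentiation with respect to $\theta_j$ along $Z$ is the operator

$$\mathsf D_j=\partial_{\theta_j}-\big\langle(\nabla_u^2F)^{-1}\partial_{\theta_j}\nabla_uF,\ \nabla_u\big\rangle.$$

The polynomial $Q=\alpha\det(\alpha^4\nabla_u^2F)$ does not vanish on $Z$. By Cramer's rule, $Q\mathsf D_j$ has polynomial coefficients. These coefficients, $Q$, and the polynomials $Qe_i$ all have degree at most $2^{CL}$.

Each application of $\mathsf D_j$ raises the power of $Q$ in a denominator by two and adds at most $2^{CL}$ to the degree of the numerator. Since $k\le2^L$, every $h=\mathsf D^\mu e_i$ with $|\mu|\le k$ is a rational function of degree at most $2^{CL}$ whose denominator does not vanish on $Z$.

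Fix all coordinates of $\theta$ except $\theta_j$, so that $Z$ restricts to a curve. A point of this curve with $h=t$ and $\mathsf D_jh\ne0$ solves the $N+1$ equations

$$\nabla_uF=0,\qquad h=t$$

in the unknowns $(\theta_j,u)$. The Jacobian determinant there is $\pm\det(\nabla_u^2F)\,\mathsf D_jh\ne0$, and it remains nonzero after clearing denominators. Bézout's inequality bounds the number of these points by $\Delta=2^{C(N+1)L}$.

Changing variables from $\theta_j$ to $t$, and then integrating over the other coordinates, gives

$$\int_{\{|h|\le a\}}|\mathsf D_jh|\,d\omega\le2a\Delta\qquad\text{for every }a>0. \tag{9}$$

**Step 4. Find one good point.** Put $\Lambda=8\Delta\,4^L(n+1)^k/\eta$. For $|\mu|<k$, inequality (9) shows that the set on which

$$|\mathsf D^\mu e_i|\le a_0\Lambda^{|\mu|}\quad\text{but}\quad|\mathsf D_j\mathsf D^\mu e_i|>a_0\Lambda^{|\mu|+1}$$

has measure at most $2\Delta/\Lambda$. There are at most $4^L(n+1)^k$ triples $(i,\mu,j)$, so these sets have total measure at most $\eta/4$.

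Some point of $Z_0$ avoids all of them. By induction on $|\mu|$, every $\mathsf D^\mu e_i$ with $|\mu|\le k$ has magnitude at most $a_0\Lambda^k$ there. This is less than $\nu$ by (8), for a sufficiently large absolute constant. Take $u^*$ to be the branch of $Z$ through that point. ∎

### C.3 Students with few phases

Suppose a teacher with $n$ free weights realizes $D$ monomials of degree $k\ge2$. A student *locates $b$ within $\gamma$* if there are $y_-<y_+$, both at distance at most $\gamma$ from $g_\theta(x_b)$, such that

$$\Phi(x_b,y_-)\le0<\Phi(x_b,y_+).$$

For a student whose only input is $x$, apply this definition to $y-\Phi(x)$. It then holds whenever $|\Phi(x_b)-g_\theta(x_b)|<\gamma$.

**Proposition 11 (Few values can be located).** *Fix a student architecture with $N$ weights and a call sequence $\tau$ of length $T'$. Suppose that, for some $M$,*

$$64km\,(\phi_M(\tau)+2)\binom{2m+Mq+k}{k}\le D. \tag{10}$$

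*Put $L=D+q(T'+2)+n+k$. For all $\theta$ outside a set of volume at most $2^{C(N+n+k)L}(T\gamma)^{1/k}$, no choice of student weights locates more than $2^{D/4}$ vectors $b$ within $\gamma$.*

*Proof.* Fix $b$, and replace each ReLU evaluation by either the identity or zero. Every state now has the form $z^{(0)}(u)+yz^{(1)}(u)$, where $u$ is the student's weight vector. The output is $\beta(u)+y\alpha(u)$, with $\alpha$ and $\beta$ polynomials of degree at most $q(T'+2)$. Let $\mathcal R$ contain the functions

$$R=2T\Big(-\frac\beta\alpha-\frac14\Big)$$

obtained from all $b$ and all such replacements with $\alpha\not\equiv0$. There are at most $2^L$ of them. The same description applies to $y-\Phi(x)$, with $\alpha=1$.

Suppose $b$ is located, and take the largest zero of $\Phi(x_b,\cdot)$ in $[y_-,y_+]$. The linear piece immediately to its right has positive slope. Its activation pattern therefore gives some $R\in\mathcal R$ with $|R(u)-p_b(\theta)|\le2T\gamma$.

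Apply Lemma 10 with $\varepsilon=3T\gamma$ and $\nu=1/2$. Outside its exceptional set, we obtain a single analytic map $u^*$ such that, for every located $b$, some $R\circ u^*$ has pattern $b$. Here we use that the order-$k$ Taylor coefficients of $p_b$ equal $b_\mu$ at every point.

Finally, each $R\circ u^*$ is a chain. The pair $(z^{(0)},z^{(1)})\in\mathbb R^{2m}$ after a phase is a polynomial function of the pair before it and of the at most $Mq$ weights used in that phase. The input map adds one step, and the readout together with the division adds another. The weights entering each step are the same coordinates of $u^*$ for every $R$. Lemma 9 therefore applies with $s=\phi_M(\tau)+2$, state dimension $2m$ and $Mq$ weights per step. Its hypothesis is (10). ∎

**Corollary 12 (Error one).** *Under (10), $\mathcal E(\tau\mid\sigma)=1$.*

*Proof.* For fixed $\tau,m,q$, there are finitely many architectures. For sufficiently small $\gamma$, some $\theta$ avoids all their exceptional sets. The function (5) equals $\pm1$ at $(x_b,g_\theta(x_b)\pm\gamma)$. A student with uniform error below one would thus locate all $2^D$ vectors $b$, contradicting Proposition 11. ∎

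### C.4 Proofs of Theorems 1 and 2

We may assume $J\ge(\kappa+1)!$. Otherwise $T$ is bounded, and the lower bounds are vacuous for small $c$.

**The run threshold.** Apply Lemma 6 to the $r=\lfloor T/J\rfloor\ge2$ complete cycles, with $P=J$. If $r\le J$, take $k=2$. Otherwise take $k=\kappa+1$, which satisfies $k\le r$ and

$$\binom{J+\kappa-1}{\kappa}\ge\frac{J^\kappa}{\kappa!}\ge J^{\kappa-1}\ge r.$$

In both cases $T/(4k^2)\le D\le T$. For sufficiently small $c=c(m,q,\kappa)$, the inequality $S(\tau)\le cT$ implies (10) with $M=1$. Corollary 12 gives $\mathcal E=1$.

**The storage threshold.** If $J'\le cJ$ with $c<1/(3q)$, the student has $N\le q(J'+2)<J$ weights. A single instruction 3 makes the teacher compute the polynomial $\theta_j$.

Repeat the argument of Appendix C.3 for these $J$ inputs, using Lemma 10 with $k=1$ and $\nu=1/(2J)$. Error below one would give a map $(R_j\circ u^*)_{j\le J}$ whose Jacobian is entrywise within $1/(2J)$ of the identity. This matrix is invertible, yet it factors through $\mathbb R^N$. The contradiction gives $\mathcal E=1$.

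The zero-error statements follow by keeping the teacher's modules or by copying one for each call. This proves Theorem 1.

**A fixed target.** Let $X=\{x_b\}$. For a student with at most $cT$ runs and $T'$ calls, we have $N+n+k=O(T)$ and $L=O(T+T')$. Up to relabeling, there are at most $T^{T'}$ call sequences and $2^{O(T)}$ choices of graphs. Their exceptional sets therefore have total volume at most

$$2^{O(T(T+T'))}\gamma_0^{1/k}.$$

For $\gamma_0=2^{-CT(T+T')}$ with $C$ large, this is at most $2^{-T-T'}$. Summing over $T'\ge1$ gives at most $2^{-T}$.

Outside this union, every student locates at most a $2^{-3D/4}$ fraction of the vectors $b$ within $\gamma_0$. This proves (a), after decreasing $c$ if necessary. If $b$ is not located, at least one of the two points $(x_b,g_\theta(x_b)\pm\gamma)$ is misclassified, which proves (b). Lemma 7 proves (c). ∎

## D Proofs for General Sequences and Extensions

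### D.1 Proof of Theorem 3

The upper bound is Lemma 8(a).

For the lower bound, cut $\sigma$ greedily into maximal intervals that use at most $P$ modules. All but the last use exactly $P$, so there are at least $r=\phi_P(\sigma)-1$ such intervals. We may assume that $r$ exceeds a constant depending on $P$, since otherwise (3) is vacuous for small $c$.

Set $k=\lceil Pr^{1/(P-1)}\rceil$. Then $2\le k\le r$ and

$$\binom{P+k-2}{P-1}\ge(k/P)^{P-1}\ge r.$$

Lemma 6 gives $D\ge rP/(2k^2)$. Since $\binom{2m+Mq+k}{k}\le(k+1)^{2m+Mq}$, condition (10) holds whenever

$$\phi_M(\tau)\le c'\,r/k^{2m+Mq+3}.$$

The choice of $P$ gives $k^{2m+Mq+3}=O(r^\delta)$. Corollary 12 completes the proof. ∎

### D.2 Proof of Corollary 4

Give each module a free matrix $W\in[0,1]^{w\times w}$. A call now reads three digits: an instruction, a row and a column. Producing their indicators $e_i$, $\mathrm{row}_i$ and $\mathrm{col}_j$ takes $O(w)$ weights. Compute

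$$v'=v+\rho(e_1-v),\qquad h_j=\rho(v'+\mathrm{col}_j-1),\qquad t=\sum_i\rho\big((Wh)_i+\mathrm{row}_i-1\big).$$

On program inputs, $t$ is the selected matrix entry times $v'$. The updates

$$v^+=\rho(v-e_1-e_2)+\rho(t+e_1+e_2-1),\qquad a^+=a+\rho(t+e_3-1)/(2T)$$

implement the same four instructions as before. The module has size $w^2+O(w)$, and the clipped readout (5) keeps its network in the teacher class.

There are $n=Jw^2$ free weights. Put $r=\lfloor T/J\rfloor$ and $k=\lceil nr^{1/(n-1)}\rceil$. As above, we may assume $k\le r$, and there are at least $r$ monomials of degree $k$. Any one of them can be added or omitted in $k$ cycles, so the teacher realizes $D=\lfloor r/k\rfloor$ monomials.

Condition (10), with $M=1$, now holds whenever $S(\tau)\le c'r/k^{q+2m+2}$. This gives the stated exponent. The converse is Lemma 8(a) with $P=J$. ∎

### D.3 Input-dependent routing

**Proposition 13.** *Take the teacher of Theorem 2. For almost every $\theta$, any student that stores $J'$ modules and computes $g_\theta$ on all program inputs needs at least $cT/\log_2(J'+1)$ runs on some input, even if each input has its own call sequence. For $J'\ge4J$, a total of $\lceil T/\lfloor\log_4(J'/J)\rfloor\rceil$ calls suffices.*

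*Proof.* Suppose that $S\le cT/\log_2(J'+1)$ runs suffice. There are finitely many program inputs, so the number of calls has some finite bound. Enlarge the family $\mathcal R$ of Proposition 11 to include all sequences within these bounds. It remains finite, so Lemma 10 supplies a common map $u^*$ outside a set of arbitrarily small volume.

There are at most $(J'+1)^S\le2^{D/4}$ possible orders of runs, for small $c$. Lemma 9 allows at most $2^{D/4}$ patterns for each order. At most $2^{D/2}$ of the $2^D$ values can therefore be matched. Hence the representable $\theta$ form a null set. A countable union over architectures and call bounds proves the lower bound.

For the upper bound, use block tabulation (Arlazarov et al., 1970) with $\ell=\lfloor\log_4(J'/J)\rfloor$. A starting module and a string of $\ell$ instructions determine an affine map of $(v,a)$. Store all $J4^\ell$ such maps and call the appropriate one for each block, padding the last block with zeros. ∎

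### D.4 Stable conversions

**Proposition 14.** *Take the teacher, degree $k$ and constant $c$ from Appendix C.4. Consider a student with at most $cT$ stages, state dimension $m$ and at most $q$ weights per stage. Each stage may be a ReLU run or any $C^k$ function of its state and weights. Suppose its weights $u(\theta)$ are $C^k$. Suppose also that each map $\theta\mapsto\Phi_{u(\theta)}(x_b)$ is $C^{k+1}$, with partial derivatives of order $k+1$ bounded by $\Gamma\ge1$. Then*

$$\sup_{\theta\in[0,1]^J}\|g_\theta-\Phi_{u(\theta)}\|_\infty\ge\frac1{8T}(16kT\Gamma)^{-k}.$$

*Proof.* For each joint ReLU pattern on the inputs $x_b$, the set of $\theta$ on which that pattern is valid, allowing ties, is closed. Finitely many of these sets cover the cube, so one has an interior point $\theta^*\in(0,1/2)^J$. Near that point, every $\Phi_{u(\theta)}(x_b)$ is a chain.

Let $\varepsilon$ be the supremum in the statement, and put $e_b(\theta)=\Phi_{u(\theta)}(x_b)-g_\theta(x_b)$. For $|\mu|=k$, the forward difference quotient with step $h=(8kT\Gamma)^{-1}$ averages $\partial^\mu e_b$ over points within $\ell^1$ distance $kh$ of $\theta^*$. Since $g_\theta(x_b)$ has degree at most $k$,

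$$|\partial^\mu e_b(\theta^*)|\le(2/h)^k\varepsilon+kh\Gamma.$$

If the claimed bound fails, the right side is less than $1/(4T)$. The chain $2T\Phi_{u(\theta)}(x_b)$ then has pattern $b$ for every $b\in\{0,1\}^{\mathcal A}$, contradicting Lemma 9. ∎
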